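# Communication Depth versus Memory in Decentralized Supervisory Control for Bisimulation Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Lin and Chen gave conditions under which deterministic local supervisors can make a nondeterministic plant bisimilar to a nondeterministic specification. Their synthesis determinizes the specification. We ask how far the resulting exponential memory can be divided among supervisors. The number of supervisors and the memoryless fusion rule are unrestricted, and supervisors may pass their states along an acyclic graph of depth $d$.

For every $n\ge18$ we construct a solvable instance, with six events and $2n+1$ states in both the plant and the specification, in which some supervisor needs at least $(5d)^{n/(40d)}$ states whenever $d\le n/10$. Our specification is backward deterministic. Under full observation, every solvable instance with an $N$-state specification of this kind can be solved at depth $d$ with $(N+1)^{2\lceil N/d\rceil}$ states per supervisor. For this class, supervisors with $N^k$ states therefore need worst-case depth $\Theta(N/k)$, for fixed $\varepsilon>0$ and $1\le k\le N^{1-\varepsilon}$.

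For arbitrary specifications, again under full observation, supervisors with $N^k$ states, $k\ge1$ fixed, need worst-case depth $\Theta(N)$. If instead the fusion site broadcasts one bit per event, $4N$ states per supervisor suffice without any other communication.

## 1. INTRODUCTION

In decentralized control of discrete event systems, several supervisors follow the same plant, and a fusion rule combines their states into one control decision. One attraction of this arrangement is that many small devices may do the work of one large device. This matters especially for nondeterministic models, where a deterministic supervisor may have to remember which set of states is consistent with the past.

The conjunctive architecture goes back to Rudie and Wonham (1992), and the disjunctive and general architectures to Yoo and Lafortune (2002). Barrett and Lafortune (2000) allowed supervisors to communicate, and Cai and Wonham (2010) divided a given supervisor into local ones. These works concern languages. Bisimulation equivalence under deterministic control was studied by Zhou and Kumar (2011) for one supervisor and by Sun, Lin and Chen (2011) for all three architectures. The latter authors choose deterministic supervisors for ease of implementation. Yet even under full observation, the natural finite realization of their supervisors is the subset automaton of the specification. Their framework admits any number of supervisors and any fusion rule on the joint state, so one may hope that a better synthesis would spread this memory over many small supervisors.

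Without communication, results on separating words rule this out. Ebrahimnejad (2018) showed that two words can be harder to separate than their reversals. Nicol (2026, Theorem 7) obtained words that no deterministic automaton with $m$ states separates, although $O(\log m)$ states separate their reversals. Up to constants and a translation into control terms, this is the case $d=1$ of our lower bound, and we do not claim that case as new. A related result of Margolis and Steinberg (2023) is that the opposite of the full transformation monoid on $n$ points has minimal faithful degree $2^n$.

With one-way communication, the supervisors form a cascade in the sense of Krohn and Rhodes (1965), and small components become possible. The question is how deep the cascade must be. Counting joint states gives no answer, because a layer may contain arbitrarily many supervisors. Group complexity gives none once supervisors have $n$ states, because the monoids of relations and of functions on $n$ points have the same complexity (Rhodes, 1974).

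This paper makes three contributions. Firstly, we prove that depth $d\le n/10$ can force a supervisor with $d^{\Omega(n/d)}$ states. The proof removes one layer at a time from a system of $n$ registers. Giving up order $\log m$ registers for each layer of $m$-state supervisors, as the depth-one bounds suggest, would yield only $2^{\Omega(n/d)}$. We show that a layer of polynomial-size supervisors, however wide, costs only a constant number of registers.

Secondly, we give two syntheses under full observation. For backward deterministic specifications, the first matches the lower bound up to a constant factor in the exponent when $n^{\varepsilon}\le d\le n/10$. The second reaches linear size at linear depth for every specification, using a possibly exponential number of supervisors.

Thirdly, we show that the obstacle is the absence of cycles. Under full observation, one bit of feedback per event reduces every supervisor to linear size.

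Sections 2 and 3 fix the notation and the architectures. Section 4 proves the lower bound, and Sections 5 and 6 give the syntheses. Section 7 contains examples, and Section 8 lists what remains open.

## 2. Preliminary

The plant $G=(X,\Sigma,\alpha,x_0,X_m)$ and the specification $R=(Q,\Sigma,\delta,q_0,Q_m)$ are finite nondeterministic automata. The event set is the disjoint union of the controllable events $\Sigma_c$ and the uncontrollable events $\Sigma_{uc}$. We write $L$ and $L_m$ for generated and marked languages, $\|$ for the synchronous product, and $det(R)$ for a deterministic automaton with the same two languages as $R$.

Two automata are *bisimilar*, written $\cong$, if some relation contains the pair of initial states and has the following property: related states agree on marking, and every transition of either is matched by an equally labeled transition of the other, with related targets.

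The *estimate* after a string $s$ is $Z(s)=\delta(q_0,s)$. An automaton is *backward deterministic* if every state has at most one incoming transition for each event.

**Definition 1.** A pair $(G,R)$ with $L(R)\subseteq L(G)$ is *feasible* if

1. $G\|det(R)\cong R$;
2. $L(R)\Sigma_{uc}\cap L(G)\subseteq L(R)$;
3. $L(R)\cap L_m(G)\subseteq L_m(R)$.

These are the conditions of Theorems 1–3 of Sun et al. (2011) apart from co-observability, which is automatic under full observation.

Let $[n]=\{1,\dots,n\}$, and let $T_n$ be the set of all maps $[n]\to[n]$. We regard $g\in T_n$ as an instruction on $n$ registers: simultaneously for all $i$, register $i$ receives the old content of register $g(i)$. A word $w=g_1\cdots g_l$ over the alphabet $T_n$ then acts on a vector $\xi$ by
$$(\xi\cdot w)_i=\xi_{f_w(i)},\qquad f_w=g_1\circ\cdots\circ g_l .$$

The instruction $\langle j\to i\rangle$ copies register $j$ into register $i$ and changes nothing else. A transposition of adjacent registers, the cyclic shift and one copy instruction generate $T_n$.

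For $r\le n$ and $g\in T_r$, the word $w$ *realizes $g$ on $[r]$* if $f_w(i)=g(i)$ for all $i\in[r]$. Nothing is required of the other registers. A concatenation of such words realizes the corresponding composition.

We use one result on permutation groups.

**Fact 1** (Dixon and Mortimer, 1996, Theorem 5.2B). *Let $n>8$ and $1\le t\le n/4$. If a subgroup $H$ of the symmetric group on $[n]$ has index less than $\binom nt$, then there is $\Delta\subseteq[n]$ with $|\Delta|<t$ such that $H$ contains every even permutation fixing $\Delta$ pointwise.*

## 3. Problem Formulation

Let $I$ be a finite set of supervisors. Supervisor $i$ has a finite state set $Y_i$ and an initial state, and it observes every event. Put $Y=\prod_{i\in I}Y_i$. Each architecture below defines a joint transition map $\beta:Y\times\Sigma\to Y$.

A *fusion rule* is any map $\psi:Y\to2^\Sigma$ with $\Sigma_{uc}\subseteq\psi(y)$ for all $y$. The supervised system has state set $X\times Y$ and marked states $X_m\times Y$. It moves on $\sigma$ from $(x,y)$ to $(x',\beta(y,\sigma))$ exactly when $x'\in\alpha(x,\sigma)$ and $\sigma\in\psi(y)$. The supervisors *solve* $(G,R)$ if, for some fusion rule, this system is bisimilar to $R$.

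### 3.1. Layered Architecture

**Definition 2.** In a *network of depth $d$*, the supervisors are divided into layers $I_1,\dots,I_d$, some possibly empty. A supervisor $i\in I_j$ has a transition map
$$\beta_i:\;Y_i\times\prod_{h\in I_1\cup\dots\cup I_{j-1}}Y_h\times\Sigma\longrightarrow Y_i .$$
All supervisors update simultaneously.

Thus a supervisor reads the complete states of all earlier layers. It can also compute their next states. This covers every acyclic communication graph whose paths have at most $d$ vertices, with unlimited bandwidth. The links themselves store nothing.

**Remark 1.** Depth one includes the finite deterministic supervisors of all three architectures of Sun et al. (2011), for any observable and controllable event sets. Unobservable events are self-loops. An undefined transition can be replaced by a self-loop if its event, which is necessarily controllable, is removed from $\psi(y)$.

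### 3.2. Feedback Architecture

**Definition 3.** A *one-bit feedback system* has a broadcast map $\lambda:Y\to\{0,1\}$ and transition maps $\beta_i:Y_i\times\{0,1\}\times\Sigma\to Y_i$. In joint state $y$, the event $\sigma$ takes supervisor $i$ to $\beta_i(y_i,\lambda(y),\sigma)$.

Our problem is the following.

*For a feasible pair, how small can the largest $|Y_i|$ be in a solution of depth $d$, or in a one-bit feedback solution?*

Only states are counted. The number of supervisors and the cost of evaluating their maps are unrestricted.

## 4. Layered Architecture: Lower Bound

Fix generators $a_1,a_2,a_3$ of $T_n$, and let $\xi^0=(1,0,\dots,0)$. The events are $\#,a_1,a_2,a_3,\mu,c$, and only $c$ is controllable. The plant $G_n$ has states $\{x_0\}\cup([n]\times\{0,1\})$, all marked, and the transitions
$$
\begin{aligned}
x_0&\xrightarrow{\#}(i,\xi^0_i) &&(i\in[n]),\\
(a(i),b)&\xrightarrow{a}(i,b) &&(i\in[n],\ b\in\{0,1\},\ a\in\{a_1,a_2,a_3\}),\\
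(1,1)&\xrightarrow{\mu}(1,1),\\
(1,b)&\xrightarrow{c}(1,b) &&(b\in\{0,1\}).
\end{aligned}
$$
The specification $R_n$ is $G_n$ with a single transition deleted, namely the $c$-loop at $(1,0)$. Both automata are backward deterministic.

**Theorem 1.** *Let $n\ge18$ and $1\le d\le n/10$. The pair $(G_n,R_n)$ is feasible, and every network of depth $d$ that solves it contains a supervisor with at least $(5d)^{n/(40d)}$ states.*

The proof needs three lemmas. In all three we assume
$$n>8,\qquad 1\le t\le n/4,\qquad r=n-2t-1,\qquad n'=r-2\ge2. \tag{1}$$
A *machine* is a finite set with a total deterministic transition map over the alphabet $T_n$. We write $y\cdot w$ for the state reached from $y$ on the word $w$. A machine may treat words with the same $f_w$ differently.

The first lemma hides a copy instruction from one run of one machine. It sacrifices only $2t+1$ registers, but it uses permutations of all $n$ registers to confuse the machine. Subgroups of small index play a similar part in lower bounds for symmetric linear programs (Yannakakis, 1991). Here no symmetry of the machine is assumed.

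**Lemma 1.** *Let $y$ be a state of a machine with fewer than $\binom nt$ states, and let $i,j\in[r]$ be distinct. There are words $u,u'$ with $y\cdot u=y\cdot u'$ such that, on $[r]$, $u$ realizes the identity and $u'$ realizes $\langle j\to i\rangle$.*

**Proof.** Divide $[n]\setminus[r]$ into sets $B$ and $B'$ of sizes $t$ and $t+1$. Let $s$ be the instruction that copies register $i$ into all of $B$, copies register $j$ into all of $B'$, and leaves $[r]$ unchanged.

Call a word a *permutation word* if all its letters are permutations. Some permutation word $p$ takes $y\cdot s$ into a terminal strongly connected component of the graph of permutation letters. Appending the letter $f_p^{-1}$ does not leave this component, so we may assume that $f_p$ is the identity. Put $y^*=y\cdot sp$ and
$$H=\{f_w:\ w\text{ is a permutation word and }y^*\cdot w=y^*\}.$$
This set contains the identity and is closed under composition, so it is a subgroup of the symmetric group.

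Suppose that permutation letters $g,g'$ satisfy $y^*\cdot g=y^*\cdot g'$. Since the component is terminal, some permutation word $w$ leads from this state back to $y^*$. Then $g\circ f_w$ and $g'\circ f_w$ both lie in $H$, so $Hg=Hg'$. Hence the index of $H$ is at most the number of states, and Fact 1 provides a set $\Delta$ with $|\Delta|<t$.

Choose $b\in B\setminus\Delta$ and distinct $b',b''\in B'\setminus\Delta$. The 3-cycle $h$ on these points with $h(b)=b'$ belongs to $H$. Take $w$ with $f_w=h$ and $y^*\cdot w=y^*$, and set
$$u=s\,p\,\langle b\to i\rangle,\qquad u'=s\,p\,w\,\langle b\to i\rangle .$$
These words take $y$ to the same state. Just before the last letter, the registers in $[r]$ have their original contents in both cases. At that moment register $b$ holds the original content of $i$ in the case of $u$, and that of $j$ in the case of $u'$. ∎

The second lemma hides every instruction from all runs of arbitrarily many machines, at the price of two more registers. Two of its devices also appear in Ebrahimnejad (2018): choosing a word of minimal image, and deceiving pairs of states one at a time through the square of a machine.

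**Lemma 2.** *Consider a finite family of machines, each with at most $m$ states, where $m^2<\binom nt$. Let $V$ be the disjoint union of their state sets. There are words $W_g$, for $g\in T_{n'}$, such that $W_g$ realizes $g$ on $[n']$ and all $W_g$ induce the same idempotent map on $V$.*

**Proof.** Let $E$ be the set of words that realize the identity on $[r-1]$. It is closed under concatenation. Choose $e\in E$ with $|V\cdot e|$ minimal. After replacing $e$ by a power, we may assume that it induces an idempotent map on $V$. Put $U=V\cdot e$. For $w\in E$ we have $ew\in E$, so minimality gives:
$$\text{every word of }E\text{ is injective on }U. \tag{2}$$

Fix distinct $i,j\in[r-1]$. List as $P_1,\dots,P_L$ all ordered pairs of distinct states of $U$ that belong to the same machine. Each $P_l$ is a state of the square of that machine, which has fewer than $\binom nt$ states. We build a word
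$$z=u_1\cdots u_L\,\langle j\to i\rangle\,v_1\cdots v_L\,e$$
from left to right, as follows.

- Apply Lemma 1 at the state $P_l\cdot u_1\cdots u_{l-1}$. It gives words $u_l,u_l'$ with the same effect on that state, which realize on $[r]$ the identity and $\langle i\to r\rangle$ respectively.
- After all $u_l$ have been chosen, apply Lemma 1 at the state $P_l\cdot u_1\cdots u_L\langle j\to i\rangle v_1\cdots v_{l-1}$. It gives words $v_l,v_l'$ with the same effect on that state, which realize on $[r]$ the identity and $\langle r\to i\rangle$ respectively.

The word $z$ realizes $\langle j\to i\rangle$ on $[r-1]$.

Let $z_l$ be $z$ with $u_l$ replaced by $u_l'$ and $v_l$ replaced by $v_l'$. By construction $P_l\cdot z_l=P_l\cdot z$. The word $z_l$ saves register $i$ in register $r$, overwrites register $i$, and restores it from register $r$ before $e$ begins. Hence $z_l\in E$. By (2), $z_l$ does not merge the two states of $P_l$, so neither does $z$.

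This holds for every $l$, and states of different machines are never merged. Thus $z$ is injective on $U$. Since $z$ ends in $e$, it maps $U$ into $U$, and so it permutes $U$. The word
$$e_{ji}=e\,z^{|U|!}$$
therefore induces the same map on $V$ as $e$. Since copying is idempotent, $e_{ji}$ realizes $\langle j\to i\rangle$ on $[r-1]$.

Every nonempty concatenation of the words $e_{ji}$ also induces the same map as $e$. A transposition of two registers in $[n']$ is realized by three copies through register $r-1$. Transpositions and copies generate $T_{n'}$, so suitable concatenations give all the words $W_g$. ∎

Networks are closed under *substitution*: if each letter of a new alphabet is made to act as a fixed word, the result is a network with the same layers and state sets. Indeed, a supervisor and the layers before it evolve together without reference to any other supervisor.

Say that a network over the alphabet $T_n$ *tracks $n$ registers* if its joint state after any word $w$ determines $(\xi^0\cdot w)_1$.

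**Lemma 3.** *Suppose that a network of depth $d\ge1$ tracks $n$ registers, and that its first-layer supervisors have at most $m$ states, where $m^2<\binom nt$. Then some network of depth $d-1$, with the state sets of the remaining layers, tracks $n'=n-2t-3$ registers.*

**Proof.** The first-layer supervisors are machines. Apply Lemma 2 to them. Start the network in the state reached after $W_{\mathrm{id}}$, and let each $g\in T_{n'}$ act as $W_g$.

All these words induce the same idempotent map on the first layer. Its state is therefore constant in the substituted network. We can build this constant into the other transition maps and delete the layer.

After $g_1\cdots g_l$, the remaining states and the constant give the old joint state after $W_{\mathrm{id}}W_{g_1}\cdots W_{g_l}$. That state determines the first register. The word realizes $g_1\circ\cdots\circ g_l$ on $[n']$, so the new network tracks $n'$ registers. ∎

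**Proof of Theorem 1.** (Feasibility) No estimate contains both $(i,0)$ and $(i,1)$. This is true after $\#$, it is preserved by $a_1,a_2,a_3$, and the estimate after $\mu$ or $c$ is $\{(1,1)\}$.

Let $s\in L(R_n)$ and $x\in Z(s)$. A $\sigma$-transition of $G_n$ from $x$ belongs to $R_n$ if and only if $s\sigma\in L(R_n)$. One direction is immediate. For the other, a transition outside $R_n$ has $x=(1,0)$ and $\sigma=c$. Then $(1,1)\notin Z(s)$, so $sc\notin L(R_n)$.

By induction on $s$, it follows that $\alpha(x_0,s)=Z(s)$ for all $s\in L(R_n)$. It also follows that relating each reachable state of $G_n\|det(R_n)$ to its first component gives a bisimulation with $R_n$. This is condition 1. Condition 2 holds because the two automata have the same uncontrollable transitions, and condition 3 holds because all states are marked.

(Lower bound) Let a network solve the pair with fusion rule $\psi$. A state of $R_n$ enables $c$ exactly when it enables $\mu$. By bisimilarity, the same is true of every reachable state of the supervised system.

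Let $w\in\{a_1,a_2,a_3\}^*$. By induction,
$$\alpha(x_0,\#w)=\{(i,(\xi^0\cdot w)_i):i\in[n]\}.$$
Put $b=(\xi^0\cdot w)_1$, and let $y$ be the joint state after $\#w$. All events of $\#w$ are uncontrollable, so $((1,b),y)$ is reachable. This state enables $\mu$ exactly when $b=1$, and it enables $c$ exactly when $c\in\psi(y)$. Therefore
$$c\in\psi(y)\iff(\xi^0\cdot w)_1=1. \tag{3}$$
Start the network after $\#$, and let each $g\in T_n$ act as a word in the generators that represents it. By (3), the resulting network tracks $n$ registers.

Let $m$ be the size of the largest supervisor, and put $t=\lfloor n/(10d)\rfloor\ge1$. Suppose that $m^2<(5d)^t$. Every integer $\nu\ge n/2$ satisfies $\nu>8$, $t\le\nu/4$ and
$$\binom\nu t\ge\Big(\frac\nu t\Big)^t\ge(5d)^t>m^2 .$$
Moreover $d(2t+3)\le5dt\le n/2$. We can thus apply Lemma 3 $d$ times, and the number of registers never falls below $n/2$.

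The result is a network without supervisors that tracks at least two registers. This is impossible, because it has one joint state and the first register can take both values. Hence $m\ge(5d)^{t/2}$. Finally $t\ge n/(20d)$, which gives the stated bound. ∎

**Remark 2.** Theorem 1 also holds for nondeterministic supervisors, whose maps $\beta_i$ return nonempty sets. The proof of (3) applies to every joint state reachable on $\#w$. Choosing one element of each value of each $\beta_i$ therefore gives a deterministic network that satisfies (3), and the rest of the proof uses nothing else.

## 5. Layered Architecture: Synthesis

All our syntheses use the following form of the sufficiency argument of Sun et al. (2011).

**Lemma 4.** *Let $(G,R)$ be feasible. In either architecture, if the joint state after each $s\in L(R)$ determines $Z(s)$, then the supervisors solve $(G,R)$.*

**Proof.** Enable all uncontrollable events, and enable a controllable event $\sigma$ exactly when $\delta(Z(s),\sigma)\neq\emptyset$. By condition 2, a plant transition on $\sigma$ after $s\in L(R)$ is allowed exactly when $s\sigma\in L(R)$.

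Relate a state of the supervised system to a state of $G\|det(R)$ when they have the same plant component and are reached by a common string. Related states match each other's transitions, and by condition 3 they agree on marking. Condition 1 completes the proof. ∎

The first construction lets each layer store a few equalities between entries of the characteristic vector of the estimate.

**Theorem 2.** *Let $(G,R)$ be feasible, where $R$ is backward deterministic and has $N$ states. For every $d\ge1$, the pair is solved by a network of depth $d$ with one supervisor per layer and at most $(N+1)^{2\lceil N/d\rceil}$ states per supervisor.*

**Proof.** Put $Q^+=Q\cup\{*\}$. Let $f_\sigma(q)$ be the $\sigma$-predecessor of $q$ if there is one, and $*$ otherwise. In particular $f_\sigma(*)=*$. Then $Z(s\sigma)=f_\sigma^{-1}(Z(s))$.

Put $k=\lceil N/d\rceil$ and $n_j=\max\{2,N+1-jk\}$. The network maintains partitions $\Pi_0,\dots,\Pi_{d-1}$ of $Q^+$ such that

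- $\Pi_j$ has exactly $n_j$ blocks, so that $\Pi_0$ consists of singletons;
- $\Pi_{j-1}$ refines $\Pi_j$;
- the estimate is a union of blocks of $\Pi_{d-1}$.

Initially, take any chain with these block numbers that refines $\{\{q_0\},Q^+\setminus\{q_0\}\}$.

For $j<d$, supervisor $j$ stores $k$ pairs of elements of $Q^+$ whose identification turns $\Pi_{j-1}$ into $\Pi_j$. Trivial pairs are allowed. This takes $(N+1)^{2k}$ states. Supervisor $d$ stores which blocks of $\Pi_{d-1}$ lie in the estimate. Since $n_{d-1}\le k+1$, this takes at most $2^{k+1}\le(N+1)^{2k}$ states.

Write $f_\sigma^{-1}\Pi$ for the partition formed by the nonempty preimages of the blocks of $\Pi$. On the event $\sigma$, put $\Pi_0'=\Pi_0$. For $j=1,\dots,d-1$, let $\Pi_j'$ be the first partition, in a fixed order, that has $n_j$ blocks, is refined by $\Pi_{j-1}'$, and refines $f_\sigma^{-1}\Pi_j$.

Such a partition exists. By induction $\Pi_{j-1}'$ refines $f_\sigma^{-1}\Pi_{j-1}$, and hence it refines $f_\sigma^{-1}\Pi_j$. The partition $\Pi'_{j-1}$ has at least $n_j$ blocks and $f_\sigma^{-1}\Pi_j$ has at most $n_j$, so we can merge blocks two at a time until $n_j$ remain.

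The new estimate is a union of blocks of $f_\sigma^{-1}\Pi_{d-1}$, and hence of $\Pi_{d-1}'$. Each $\Pi_j'$ depends only on $\sigma$ and $\Pi_1,\dots,\Pi_j$, so the updates respect the layers. Lemma 4 applies. ∎

The second construction handles every specification. It cuts the input at letters of smaller rank, as is customary in Krohn–Rhodes theory. Between cuts, it separates a relation that contains a permutation into that permutation and a reflexive relation; see Gaysin and Volkov (2021) for this decomposition.

**Theorem 3.** *Every feasible pair whose specification has $N\ge2$ states is solved by a network of depth $2N-1$ with at most $N$ states per supervisor.*

**Proof.** We show by induction on $h\le N$ that some network of depth $2h-1$, with at most $N$ states per supervisor, reads $h\times h$ Boolean matrices and determines their product. The theorem then follows from Lemma 4, since $Z(s)$ is row $q_0$ of the product of the transition matrices along $s$. For $h=1$, one supervisor with two states suffices.

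Let $h\ge2$. If a matrix $A$ contains a permutation matrix, fix a permutation $\pi_A$ with $A[i,\pi_A(i)]=1$ for all $i$. Otherwise call $A$ a *cut*. By König's theorem, the ones of a cut are covered by $h-1$ rows and columns in total. Each such line is a Boolean matrix of rank at most one. So we can fix a factorization $A=A'A''$, where $A'$ is $h\times(h-1)$ and $A''$ is $(h-1)\times h$.

Firstly, two layers suffice to determine the product $H$ of the letters read since the last cut, or since the start if there has been no cut. Let $p$ be the composition of the permutations $\pi_A$ of these letters. Layer 1 stores each value $p(i)$ in a separate supervisor with $h$ states, which is reset to $i$ at a cut.

When a letter $A$ other than a cut is read, call the step $i\to j$ *available* if $A[p(i),\pi_A(p(j))]=1$, where $p$ has its value before that letter. The step $i\to i$ is always available. We have $H[i,p(j)]=1$ exactly when some walk from $i$ to $j$ takes one available step at each letter. If such a walk returns to an index that it has left, we can replace the detour by staying at that index. So it suffices to consider walks that visit distinct indices $i=i_1,\dots,i_l=j$ and otherwise stay in place.

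For each sequence of distinct indices $i_1,\dots,i_l$, layer 2 has a counter $\kappa\in[l]$. It starts at $1$ and is reset at every cut. At any other letter, it increases by one if $\kappa<l$ and the step $i_\kappa\to i_{\kappa+1}$ is available. The counter takes each step at the earliest possible time, so it equals $l$ exactly when a walk along this sequence exists. Thus layers 1 and 2 determine $H$.

Secondly, suppose that the cuts so far are $A_1,\dots,A_l$ with $l\ge1$. Let $H_0,\dots,H_l$ be the products of the blocks before, between and after them. The whole product is
$$(H_0A_1')\,(A_1''H_1A_2')\cdots(A_{l-1}''H_{l-1}A_l')\,A_l''\,H_l. \tag{4}$$
Additional two-state supervisors in layer 1 store the entries of $A_l''$ and whether a cut has occurred. Two-state supervisors in layer 3 record the entries of $H_0A_1'$ at the first cut.

At each later cut, the new middle factor in (4) has order $h-1$ and is determined by the letter and the first two layers. Feed it to the network for $h-1$, which occupies layers $3,\dots,2h-1$ and stays idle at other letters. The joint state then determines (4). Before the first cut, the product is simply $H$. ∎

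**Remark 3.** Theorem 3 uses up to $2^{O(N\log N)}$ supervisors, whereas Theorem 2 uses only $d$. Theorem 1 allows any number.

Let $D(N,m)$ be the least depth at which every feasible pair with $|Q|\le N$ can be solved by supervisors with at most $m$ states. Let $D_{\mathrm b}(N,m)$ be the same quantity for backward deterministic specifications.

**Corollary 1.** *For fixed $0<\varepsilon<1$ and $1\le k\le N^{1-\varepsilon}$, we have $D_{\mathrm b}(N,N^k)=\Theta(N/k)$, with constants depending only on $\varepsilon$. For fixed $k\ge1$, we have $D(N,N^k)=\Theta(N)$.*

**Proof.** Let $N$ be large, and put $n=\lfloor(N-1)/2\rfloor\ge N/3$. Suppose that $(G_n,R_n)$ is solved at depth $d$ with at most $N^k$ states per supervisor. If $d>n/10$, then $d>N/30$. Otherwise Theorem 1 gives
$$d\ge\frac{N\log_2(5d)}{120\,k\log_2N}.$$
This implies $d\ge N^\varepsilon/(120\log_2N)$, and hence $5d\ge N^{\varepsilon/2}$. Substituting back gives $d\ge\varepsilon N/(240k)$. Both lower bounds follow.

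Theorem 3 gives the upper bound on $D$, and also on $D_{\mathrm b}$ when $k<3$. For $k\ge3$, apply Theorem 2 with $d=\lceil N/\lfloor k/3\rfloor\rceil$ and use $(N+1)^2\le N^3$. ∎

## 6. Feedback Architecture

A network may transmit arbitrarily many bits per event, but no information ever returns to its sender. The next theorem shows that one returning bit removes the blow-up.

**Theorem 4.** *Every feasible pair whose specification has $N$ states is solved by a one-bit feedback system with $2N(1+\lceil\log_2|\Sigma|\rceil)$ supervisors of $4N$ states each.*

**Proof.** Each supervisor holds one bit, initially zero, and counts events modulo $2N$. Arrange the supervisors in slots $0,\dots,2N-1$, each wide enough for the code of an event and one further bit. When an event occurs with the counter at $j$, slot $j$ records that event and the current broadcast bit.

Divide the input into consecutive periods of $N$ events. Successive periods use the two halves of the slots alternately. We define $\lambda$ so that the bits broadcast during a period form the characteristic vector of the estimate at the start of that period.

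Assume that this has held so far along a string of $L(R)$. The counter identifies the half that is not being written. During the first period, all broadcast bits recorded in that half are zero. During any later period, that half holds the events of the preceding period and the estimate at its start. Estimates along $L(R)$ are nonempty, so the two cases can be told apart.

In both cases the joint state determines the estimate at the start of the current period. Let $\lambda$ be the next bit of that estimate, as indicated by the counter. This preserves the assumption.

The other half holds the events of the current period so far. Hence the joint state also determines the current estimate, and Lemma 4 applies. ∎

## 7. Illustrative Examples

**Example 1.** A large centralized supervisor does not by itself force large local ones. Let $n$ be even. In $G_n$ and $R_n$, keep only the transposition and the cyclic shift as register events, and start from a vector with $n/2$ ones.

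Every vector with $n/2$ ones is reachable. Any two of them can be made to differ in the first register by a common continuation. By (3), a single supervisor therefore needs at least $\binom n{n/2}$ states.

However, $n/2$ supervisors with $n$ states each solve this instance without communication. Each follows the position of one of the ones and votes for $c$ when that position is $1$, and the votes are fused disjunctively.

Now restore the copy event. Some word then leads from the initial vector to $\xi^0$, so the proof of Theorem 1 applies. Supervisors of polynomial size now need depth $\Omega(n)$.

**Example 2.** We illustrate the partitions of Theorem 2 on four registers, with $k=1$ and the element $*$ omitted. The estimate is the set of registers that hold a one.

| Instruction | $\Pi_1$ | $\Pi_2$ | Estimate |
|---|---|---|---|
| initially | $\{1\},\{2\},\{3,4\}$ | $\{1\},\{2,3,4\}$ | $\{1\}$ |
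| $\langle1\to3\rangle$ | $\{1,3\},\{2\},\{4\}$ | $\{1,3\},\{2,4\}$ | $\{1,3\}$ |
| $\langle3\to2\rangle$ | $\{1,2\},\{3\},\{4\}$ | $\{1,2,3\},\{4\}$ | $\{1,2,3\}$ |

In the last step, the first supervisor can deduce that registers 1, 2 and 3 agree, but it has room for only one equality. The second supervisor sees which equality was kept and stores the missing one. The third stores the values of the two blocks of $\Pi_2$.

## 8. CONCLUSIONS

Adding supervisors, changing the fusion rule and allowing acyclic communication of sublinear depth cannot in general bring bisimilarity supervisors down to polynomial size. Under full observation, linear depth can, and so can one bit of feedback. For backward deterministic specifications, supervisors with $N^k$ states need worst-case depth $\Theta(N/k)$ throughout the range $1\le k\le N^{1-\varepsilon}$.

Two questions remain open. When $d$ grows but is $N^{o(1)}$, the exponents in our bounds differ by a factor of up to order $\log N/\log d$. We also do not know whether depth $O(N/k)$ suffices for arbitrary specifications when $k$ grows with $N$.
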